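\documentclass[10pt,aps,prl,amssymb,amsmath,amsfonts,onecolumn,notitlepage]{revtex4-1}

\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A fluctuation limit on loss-driven congestion control at a network hub,\\ and its removal by a common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent A heavily loaded link in a heterogeneous network is shared by many sources, which also lose packets elsewhere and cannot tell the two kinds of loss apart. We ask how well any protocol driven by such losses can run the link at the onset of congestion. Our model is a single link with capacity $r$ per round trip, a buffer of size $c=r^b$ with $\frac12<b\le1$, diffusive input noise, and independent background losses of fixed probability $0<p\le\frac12$. We prove that sources with bounded windows which forget their state within $c/\ln^2r$ round trips must waste, through overflow or idleness, a fraction of capacity of order at least $1/c$. This is the order reached with no feedback at all, and counting multiple losses does not change it. The reason is that a source cannot respond to the link without also responding to the background. A common clock removes the obstruction. Sources that share a schedule, know the parameters of the link and send at most three packets per round trip can reduce the waste to $r^{1/2+o(1)}/c^2$, and this exponent is optimal.
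\end{abstract}

\maketitle

Anyone who has used a weak wireless connection has seen a download slow down although no link on its route was full. The sender learns that a packet has gone missing, but not where or why, and the transmission control protocol (TCP) treats every such event as congestion \cite{Jacobson,Lakshman}. Losses that do come from congestion can mislead as well. Stepanenko, Yurkevich, Constantinou and Lerner \cite{SYCL} showed that at its onset they arrive in intermittent bursts, and argued that TCP then cuts the traffic far more than the mean loss warrants. They called for protocols that avoid this overreaction, and suggested that such protocols should distinguish single from multiple losses within a round trip.

Here we determine what loss-driven protocols can achieve on one heavily loaded link, when every path through it also suffers independent background losses. Take a fixed background loss probability and bounded windows. If the sources forget their past in a number of round trips somewhat smaller than the buffer size, then feedback reduces the capacity wasted through overflow and idleness by at most a constant factor. This holds for every way of processing the losses, including the one suggested in Ref.~\cite{SYCL}. The same losses do contain enough information to reduce the waste by a power of the capacity. What the sources need in order to use it, once the parameters of the link are known, is a common clock.

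The difficulty comes from heterogeneity. Link loads in the Internet are broadly distributed \cite{Goh}, and a link with high load, which we call a \emph{hub}, carries a great many flows. A burst of losses at the hub touches only a small fraction of them. Each flow meanwhile crosses small links of its own, whose losses can be much more frequent. Thus no single source can detect the burst, and the response has to be made up of many weak and mostly mistaken reactions.

The effect of random losses on particular protocols is well understood \cite{Lakshman,Mathis}, and simple rules for recognizing them at the sender have been found to work poorly \cite{Biaz}. Bounds for whole classes of protocols are known for starvation under delay feedback \cite{Arun}, for the steady-state conflict between robustness and congestion \cite{Agarwal}, and for delay and utilization on a time-varying link \cite{Goyal}. We know of none for the fluctuations of a queue controlled by many sources that each see only their own losses. Our lower bound starts from the Hammersley--Chapman--Robbins inequality \cite{HCR}, a relative of the fluctuation--response inequality \cite{Dechant}; limits of a similar spirit constrain molecular feedback \cite{Lestas}. Our clocked protocol signals through the controlled variable, an idea due to Witsenhausen \cite{Witsenhausen}. Coordinated probing is used for measuring delay in the BBR protocol \cite{BBR}, and shared clocks or randomness also matter in contention resolution \cite{Bender}.

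We measure time in \emph{cycles}, one cycle being a round trip. The hub serves an integer number $r$ of packets per cycle and has a buffer of size $c$. We consider $\sqrt r\le c\le r$, which runs from the small buffers of Ref.~\cite{Appenzeller} to the rule of thumb $c=r$ used in Ref.~\cite{SYCL}, and write $C=c/\sqrt r$. If the sources send $A_t$ packets in cycle $t$, the queue length $x_t$ changes according to
\begin{equation}\label{queue}
x_{t+1}=x_t+A_t-r+\sqrt r\,\xi_t-r\Phi_t+rU_t .
\end{equation}
The $\xi_t$ are independent standard Gaussian variables; they represent the diffusive input noise of Ref.~\cite{SYCL} accumulated over a cycle. The relative overflow $\Phi_t\ge0$ and the unused fraction of capacity $U_t\ge0$ are the smallest amounts that keep $x_{t+1}$ in $[0,c]$. Given everything up to and including $\xi_t$, each packet sent in cycle $t$ is reported lost independently with probability
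\begin{equation}\label{q}
q_t=\min\{1,\,p+\Phi_t\},
\end{equation}
where $p\le\frac12$ is the background loss on the rest of the path.

There are $N\le r$ sources. Source $i$ has a state $S_i(t)$ in a countable set and sends a window of $W_i(S_i(t))\le W$ packets. It then learns which of these were lost and chooses its next state, using private randomness if it wishes. It observes nothing else; in particular, it does not measure delay. We call any such rule a \emph{protocol}. Different sources may use different protocols, all designed with knowledge of $r$, $c$, $p$ and $N$, and the initial states are arbitrary.

Under background losses alone, source $i$ is a Markov chain with some kernel $P_i$. We say that the sources have \emph{memory} at most $m$ if
\begin{equation}\label{memory}
\|P_i^m(s,\cdot)-P_i^m(s',\cdot)\|_{\rm TV}\le\tfrac12\qquad\text{for all } i,s,s' .
\end{equation}
A source that counts cycles has infinite memory. Performance is measured by $\bar\Phi=\limsup_{n}n^{-1}\sum_{t<n}\av{\Phi_t}$ and by the similarly defined $\bar U$, and we call $\bar\Phi+\bar U$ the \emph{waste}. An overreaction shows up in $\bar U$ and an insufficient reaction in $\bar\Phi$. Without feedback a critically loaded queue diffuses across the whole buffer, and both are of order $1/c$.

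A rough estimate suggests what feedback can do. If the sources withhold $G$ packets for every packet lost, each overflow moves the queue $1+G$ times farther from the boundary. But the $pr$ background losses per cycle then add $G^2pr$ to the variance of the input. The overflow becomes of order $(1+G^2p)/[(1+G)c]$, which is never much less than $\sqrt p/c$. Our first result is that nonlinear rules, long memories and different roles for different sources do not evade this estimate.

\medskip\noindent\textbf{Theorem 1.} \emph{There is an absolute constant $\epsilon_0>0$ with the following property. Let $r\ge1/\epsilon_0$, $\sqrt r\le c\le r$ and $0<p\le\frac12$. Suppose that the windows are at most $W$ and the memory is at most $m$, with $mW^2\ln r\le c\sqrt p$. Then}
\begin{equation}\label{main}
\bar U\ge\frac{\epsilon_0}{c}\qquad\text{\emph{or}}\qquad
\bar\Phi\ge\frac{\epsilon_0}{c}\min\Bigl\{\sqrt p,\ \frac{pr}{cW}\Bigr\}.
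\end{equation}

To prove it, suppose that it fails. Then there is a sequence of systems with $\epsilon\to0$, $r\ge1/\epsilon$, $\bar U<\epsilon/c$ and $\bar\Phi<\varphi\equiv(\epsilon/c)\min\{\sqrt p,pr/(cW)\}$, all satisfying the remaining hypotheses. The symbol $o(\cdot)$ refers to this sequence, and $o_P(\cdot)$ is its counterpart in probability. We shall find a time window in which the input fluctuates by much more than the buffer, the losses and the feedback can absorb. Put
\[
T=\lceil\epsilon^{-1/2}c^2/r\rceil,\qquad m'=m\lceil3\log_2r\rceil,\qquad H=2mW .
\]
Then $T\to\infty$, and the hypotheses give
\begin{equation}\label{scales}
T\le2\epsilon^{-1/2}c^2/r\le2r^{3/2},\qquad H\ln r\le2c,\qquad WH=o(r),\qquad \varphi\,(m'+T)\le7\sqrt\epsilon\,p/W .
\end{equation}

We first express the traffic of a source through its innovations. Let $h_{i,n}=\sum_{k<n}P_i^kW_i$ be its expected traffic over $n$ cycles under background losses, as a function of its initial state. By Eq.~(\ref{memory}), any two values of $h_{i,n}$ differ by at most $W\sum_k2^{-\lfloor k/m\rfloor}=H$. With $f_{i,t}=h_{i,T-1-t}$, the relation $h_{i,n+1}=W_i+P_ih_{i,n}$ gives, for every trajectory,
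\begin{equation}\label{telescope}
\sum_{t=0}^{T-1}W_i(S_i(t))=h_{i,T}(S_i(0))+\sum_{t=0}^{T-1}\bigl[f_{i,t}(S_i(t+1))-P_if_{i,t}(S_i(t))\bigr].
\end{equation}
Let $v_{i,t}(s)\le H^2/4$ be the variance of $f_{i,t}$ under $P_i(s,\cdot)$. Let $\pi_i$ be the stationary law of $P_i$, which exists by Eq.~(\ref{memory}). Define the deterministic quantities
\[
\bar A=\sum_i\pi_i(W_i),\qquad \sigma_t^2=r+\sum_i\pi_i(v_{i,t}),\qquad \sigma^2=\sum_{t=0}^{T-1}\sigma_t^2 .
\]
Since $\sigma^2\ge rT$, we have $c=o(\sigma)$.

By averaging over the origin of time, we can choose it at least $m'$ cycles after the start so that
\[
\sum_{t=-m'}^{T-1}\av{\Phi_t}\le3\varphi(m'+T),\qquad
\sum_{t=0}^{T-1}\sigma_t\av{\Phi_t}\le3\varphi\sum_{t=0}^{T-1}\sigma_t,\qquad
\sum_{t=0}^{T-1}\av{U_t}\le\frac{3\epsilon T}{c}.
\]
From now on unmarked sums over $t$ run from $0$ to $T-1$. We have $\sum_t\sigma_t\le\sqrt T\sigma$ and $\epsilon\sqrt{rT}/c\to0$, so Markov's inequality gives
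\begin{equation}\label{small}
\sqrt{r/p}\,\sum_t\sigma_t\Phi_t=o_P(\sigma),\qquad r\sum_t\Phi_t=o_P(\sigma),\qquad r\sum_tU_t=o_P(\sigma).
\end{equation}
The second relation follows from the first because $\sigma_t\ge\sqrt r$. Also, by Eq.~(\ref{scales}), $\sum_{t=-m'}^{T-1}\Phi_t\le\delta\equiv\epsilon^{1/4}p/W$ with probability $1-o(1)$.

We now modify the system from cycle $-m'$ on. In Eq.~(\ref{q}) we replace $\Phi_t$ by $\Phi_t'$, which equals $\Phi_t$ as long as $\sum_{k=-m'}^t\Phi_k\le\delta$ and is zero afterwards. The two systems can be coupled to agree up to time $T$ with probability $1-o(1)$, so Eq.~(\ref{small}) remains true. We work with the modified system and condition on its history before cycle $-m'$; the bounds below are uniform in this history. Let $\av{\cdot}_0$ denote the average over independent chains $P_i$ started from the same states at time $-m'$.

The sources are coupled through the queue, possibly in a very complicated way. Nevertheless, any few of them are almost independent. If $F\ge0$ depends only on the trajectories of at most $k$ sources up to time $T$, then
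\begin{equation}\label{dom}
e^{-k\eta}\av F_0\le\av F\le e^{k\eta}\av F_0,\qquad \eta=2W\delta/p=o(1).
\end{equation}
To see this, consider the system in which the packets of these sources are lost with probability $p$, all other rules being unchanged. In it the chosen sources are independent chains $P_i$. The density of our system with respect to that one is a product, over the packets of the chosen sources, of factors $q_t/p$ or $(1-q_t)/(1-p)$. Each factor lies between $e^{-2\Phi_t'/p}$ and $e^{2\Phi'_t/p}$, and $\sum_{t=-m'}^{T-1}\Phi'_t\le\delta$. This proves Eq.~(\ref{dom}). Taking $k=1$ and $k=2$, we find for any sum $F=\sum_iF_i$ of nonnegative single-source functionals that
\begin{equation}\label{lln}
\bigl\langle(F-\av F_0)^2\bigr\rangle\le o(1)\av F_0^2+2\sum_i\av{F_i^2}_0 .
\end{equation}

Under $\av{\cdot}_0$, the law of $S_i(t)$ for $t\ge0$ is within $r^{-3}$ of $\pi_i$ in total variation. Hence, with $V_t=\sum_iv_{i,t}(S_i(t))$,
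\begin{equation}\label{means}
|\av{A_t}_0-\bar A|\le1,\qquad |\av{V_t}_0-(\sigma_t^2-r)|\le1 .
\end{equation}
Equation~(\ref{lln}) with $F=A_0$ and $W=o(r)$ gives $A_0=\bar A+o_P(\bar A+r)$. Equation~(\ref{queue}) gives $A_0\le c+r+\sqrt r|\xi_0|+r\Phi_0\le3r$ with probability $1-o(1)$. Therefore $\bar A\le4r$ far enough along the sequence.

Next take $F_i=\sum_tv_{i,t}(S_i(t))$. Under $\av{\cdot}_0$ the brackets in Eq.~(\ref{telescope}) are orthogonal. So, given $S_i(t)$, the conditional mean of $\sum_{k=t}^{T-1}v_{i,k}(S_i(k))$ is the conditional variance of $\sum_{k=t}^{T-1}W_i(S_i(k))$. This variance is at most twice the sum over $k$ of the covariances of $W_i(S_i(k))$ and $h_{i,T-k}(S_i(k))$, and thus at most $TWH$. It follows that $\av{F_i^2}_0\le2TWH\av{F_i}_0$. Since $TWH=o(\sigma^2)$, Eqs.~(\ref{lln}) and (\ref{means}) yield
\begin{equation}\label{qv}
rT+\sum_tV_t=\sigma^2+o_P(\sigma^2).
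\end{equation}

We can now bound the response to the hub. Let $P'_{i,t}$ be the kernel of source $i$ when the loss probability is $p+\Phi'_t$. For a window of $w$ packets, the $\chi^2$ divergence of the loss pattern from its background law is
\[
\Bigl(1+\frac{\Phi_t'^2}{p(1-p)}\Bigr)^{w}-1\le\frac{4w\Phi_t'^2}{p},
\]
where we used $2W\delta^2/p\le1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{fri}
\bigl|(P'_{i,t}-P_i)f_{i,t}(s)\bigr|\le2\Phi'_t\sqrt{v_{i,t}(s)W_i(s)/p}.
\end{equation}
In words, a source can be sensitive to the hub only in states where it is noisy without the hub. The total response $D=\sum_{i,t}(P'_{i,t}-P_i)f_{i,t}(S_i(t))$ satisfies
\[
|D|\le\frac2{\sqrt p}\sum_t\Phi'_tK_t,\qquad K_t=\sum_i\sqrt{v_{i,t}(S_i(t))\,W_i(S_i(t))}.
\]

It remains to exclude that $K_t$ is large just when the losses occur. Each term of $K_t$ is at most $H\sqrt W$, and $\av{K_t}_0\le(\av{V_t}_0\av{A_t}_0)^{1/2}\le3\sigma_t\sqrt r$. A sum of independent variables in $[0,\beta]$ with total mean $\mu$ has $k$th moment at most $(\mu+k\beta)^k$. Expanding $K_t^k$ and applying Eq.~(\ref{dom}) to each product, we obtain
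\[
\av{K_t^k}^{1/k}\le e^\eta\bigl(3\sigma_t\sqrt r+kH\sqrt W\bigr).
\]
Take $k=\lceil2\ln r\rceil$. Then $K_t$ exceeds $e$ times this bound with probability at most $r^{-2}$. As $T\le2r^{3/2}$, with probability $1-o(1)$ it does so for no $t$. By Eqs.~(\ref{scales}) and (\ref{small}),
\begin{equation}\label{drift}
|D|\le O\bigl(\sqrt{r/p}\,\bigr)\sum_t\sigma_t\Phi_t+O\bigl(\delta\sqrt{W/p}\,H\ln r\bigr)=o_P(\sigma).
\end{equation}

Finally, consider
\[
X=\sum_t\Bigl\{\sqrt r\,\xi_t+\sum_i\bigl[f_{i,t}(S_i(t+1))-P'_{i,t}f_{i,t}(S_i(t))\bigr]\Bigr\}.
\]
This is a sum of martingale differences if in each cycle we reveal first $\xi_t$ and then the new states one at a time. The kernels $P'_{i,t}$ and $P_i$ have relative density between $e^{-\eta}$ and $e^\eta$, so the variances of $f_{i,t}$ under them agree within these factors. By Eq.~(\ref{qv}) the conditional variances of the differences add up to $\sigma^2+o_P(\sigma^2)$. The source terms are bounded by $H=o(\sigma)$, and each Gaussian term has variance $r\le\sigma^2/T$, so the conditional Lindeberg condition holds. Under these two conditions the martingale central limit theorem \cite{HallHeyde} states that $X/\sigma$ tends in law to a standard Gaussian. The same applies to $X$ multiplied by any sign that is known at time $0$.

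On the other hand, summing Eq.~(\ref{queue}) and using Eq.~(\ref{telescope}) gives
\[
X+X_0=x_T-x_0+r\sum_t(\Phi_t-U_t)-D=o_P(\sigma),\qquad X_0=\sum_ih_{i,T}(S_i(0))-rT .
\]
The quantity $X_0$ is known at time $0$. Multiplying by its sign, taken as $+1$ if $X_0=0$, we obtain $\mathrm{sgn}(X_0)X/\sigma\le o_P(1)$. This contradicts the Gaussian limit and proves Theorem 1.

We never used the fact that packets are dropped only when the buffer is full. The theorem therefore also holds for any causal dropping policy, such as random early detection \cite{RED}, that keeps $x_t\in[0,c]$ and obeys Eqs.~(\ref{queue}) and (\ref{q}).

The factor $\sqrt p$ in Eq.~(\ref{main}) is attained by a very simple rule: halve the window for one cycle after a loss.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $r$ be sufficiently large, $\sqrt r\ln^3r\le c\le r$, $0\le p\le\frac12$ and $4\le\kappa\le\ln r$. Let $w$ be an integer with $1\le w\le\min\{p^{-1/2},C/\ln^2r\}$. There are protocols with memory $1$ and windows at most $2w$, using one bit of feedback per cycle, for which, with absolute constants,}
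\begin{equation}\label{upper}
\bar\Phi=O\Bigl(\frac{\kappa}{wc}\Bigr),\qquad \bar U=O\Bigl(\frac{\kappa e^{-\kappa}}{c}\Bigr).
\end{equation}

Take $N_1=\lfloor r/2w\rfloor$ sources. Each sends $w$ \emph{watched} packets per cycle, and $w$ more unless a watched packet was lost in the previous cycle. The number of halved windows in cycle $t+1$ is then binomial with parameters $N_1$ and $\rho(q_t)$, where $\rho(q)=1-(1-q)^w$. Put $\lambda=\kappa/C$. Add sources of constant window $1$ until the mean traffic under background losses is $r+\theta\sqrt r$ with $2\lambda\le\theta\le3\lambda$. This is possible because $\lambda\sqrt r\ge4$. The total number of sources is at most $r$ because $\rho(p)\le wp\le\sqrt p$. The pair $(x_t,A_t)$ regenerates after each cycle that empties the buffer, and such a cycle has probability bounded below. We may therefore compute in the stationary state.

In what follows $\ell_t=\sqrt r\,\Phi_t$ and $\omega_t=\sqrt r\,U_t$ are the overflow and the idleness in units of $\sqrt r$. Let $Z_t=(c-x_t-A_t+r)/\sqrt r-\xi_t$ be the free space before the boundaries act. Its projection on $[0,C]$ is $[Z_t]=Z_t+\ell_t-\omega_t$, and
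\begin{equation}\label{Z}
Z_{t+1}=[Z_t]-\theta-\xi_{t+1}+\frac w{\sqrt r}\Bigl\{\mathrm{Bin}\bigl(N_1,\rho(q_t)\bigr)-N_1\rho(p)\Bigr\}.
\end{equation}
Since $q_t\ge p$ and $w^2N_1\rho(p)/r\le\frac12$, Chernoff's bound for the lower tail of the binomial gives $\Pr(\ell_t>1+u)\le e^{-u^2/3}$ for $u\ge0$. As $\lambda w\le1/\ln r$, the event $\ell_t>\ln r$ contributes less than any power of $1/r$ to the averages below, and we omit these contributions.

The last term in Eq.~(\ref{Z}) has conditional mean $g_t=wN_1[\rho(q_t)-\rho(p)]/\sqrt r\le w\ell_t/2$. If $\ell_t\le\ln r$, then $(w-1)q_t\le\frac12$, so that $d\rho/dq\ge w/2$ on $[p,q_t]$ and $g_t\ge w\ell_t/6$. Averaging Eq.~(\ref{Z}) gives $\av\ell+\av g=\theta+\av\omega$, and hence
\begin{equation}\label{balance}
w\av\ell\le6\bigl(\theta+\av\omega\bigr).
\end{equation}

To bound the idleness we use an exponential moment, as in Kingman's bound \cite{Kingman}. For $y=\lambda w/\sqrt r\le1$ we have $e^y-1\le y+y^2\le2y$. The conditional mean of the exponential of $\lambda$ times the last term in Eq.~(\ref{Z}) is therefore at most
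\[
\exp\bigl\{N_1\rho(q_t)(e^y-1)-N_1\rho(p)y\bigr\}\le\exp\bigl\{N_1\rho(p)y^2+2\lambda g_t\bigr\}\le e^{\lambda^2/2+\lambda w\ell_t}.
\]
Because $\theta\ge2\lambda$, it follows that $\av{e^{\lambda Z}}\le\av{e^{\lambda[Z]+\lambda w\ell}}$. The two exponents differ only when $Z>C$ or $Z<0$, so
\[
\lambda e^\kappa\av\omega\le\bigl\langle e^{\lambda w\ell}-e^{-\lambda\ell}\bigr\rangle\le6\lambda w\av\ell .
\]
Together with Eq.~(\ref{balance}) and $e^\kappa\ge e^4>36$, this gives $\av\omega=O(\theta e^{-\kappa})$ and $\av\ell=O(\theta/w)$. Theorem 2 follows on dividing by $\sqrt r$.

The proof of Theorem 1 shows where a way out might lie. Finite memory prevented the collective sensitivity $K_t$ from peaking at the moments of overflow. Sources with a common clock can make it peak, by agreeing to listen only at certain times. It turns out that this removes almost the whole effect of the background.

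\medskip\noindent\textbf{Theorem 3.} \emph{Fix $\frac12<b\le1$, and let $c=r^b$, $0\le p\le\frac12$ and $r\to\infty$. There are protocols with windows at most $3$, in which each source uses only private randomness, the cycle number and its own losses in the last $C^{3/2}$ cycles, such that}
\begin{equation}\label{clock}
\bar\Phi+\bar U\le\frac{\sqrt r}{c^2}\,e^{O(\sqrt{\ln r})} .
\end{equation}
\emph{All protocols, whatever their windows and memory, have waste at least a constant times $\sqrt r/(c^2\sqrt{\ln r})$.}
\medskip

We first show that the sources can jointly act on a quantity that none of them knows. Take $N=\lfloor r/2\rfloor$ sources, each watching one packet per cycle. Let $Y_{i,t}$ be $1$ if that packet is lost and $0$ otherwise, and put
\[
y_t=\frac{\sqrt r}{N}\sum_i(Y_{i,t}-p)=\sqrt r\,(q_t-p)+\nu'_t .
\]
The first term on the right is nonnegative and equals $\ell_t$ when $\Phi_t\le\frac12$; the second is sampling noise. Consider any \emph{command}
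\begin{equation}\label{command}
u_t=\alpha_t+\sum_{s<t}\beta_{ts}y_s,\qquad |\alpha_t|\le\frac{\sqrt r}{10},\qquad\sum_s|\beta_{ts}|\le\frac1{10},
\end{equation}
with coefficients agreed in advance. Source $i$ computes $(r/N)[1-\alpha_t/\sqrt r-\sum_s\beta_{ts}(Y_{i,s}-p)]$ and rounds it at random, without bias, to a neighboring integer. The result lies in $\{1,2,3\}$ and is its window. Before rounding, these numbers add up to $r-\sqrt r\,u_t$. The \emph{depth} $z_t=(c-x_t)/\sqrt r$ of the queue below the top of the buffer therefore obeys
\begin{equation}\label{depth}
z_{t+1}=z_t+u_t+\nu_t+\ell_t-\omega_t ,
\end{equation}
where $\nu_t$ consists of $-\xi_t$ and the rounding errors. We call the sum of the $u_t$ over a stretch of time its \emph{displacement}, and the sum of the $\ell_t$ its \emph{loss}.

Both $\nu_t$ and $\nu'_t$ are conditionally centered and sub-Gaussian with variance parameter at most $2$. Put $R=\ln r$. Call a stretch \emph{calm} if $|\nu'_t|\le R$ throughout it and $|\sum_{t\in J}\nu_t|\le R\sqrt{|J|}$ for each of its subintervals $J$. By the Azuma--Hoeffding inequality, whatever the past, a stretch of at most $r^2$ cycles is calm except with probability smaller than any power of $1/r$.

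The main step is a procedure $\mathsf{Fill}(d)$ that fills the buffer exactly, at little loss, from any unknown depth up to $d$. It raises the queue in steps and tests before each step whether the top is near. The test is a smaller copy of the procedure followed by a small push, which causes a loss of known size if the buffer has been filled. The test is then undone, and with it all the background noise picked up in preparing the push.

Put $n=\lceil e^{\sqrt{\ln r}}\rceil$. For $n^8\le d\le n^9$, $\mathsf{Fill}(d)$ is a single cycle with $u=-(d+R)$. For $d>n^9$, put $a=d/n$ and perform $n$ rounds. In round $j$ a threshold $a_j$, common to all sources, is drawn uniformly from $[2a,3a]$, and three steps follow:
\begin{enumerate}
\item Run $\mathsf{Fill}(a_j)$.
\item Make one cycle with $u=-n^3$, and let $y^{(j)}$ be the value of $y_t$ in that cycle.
\item Over $\lceil d\rceil$ cycles, at constant speed, bring the total displacement of the round to $-a+(n-j+2)\,a\,y^{(j)}/n^3$.
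\end{enumerate}
After the last round, run $\mathsf{Fill}(6a)$. We shall remove the randomness of the thresholds at the end.

Write $d^+=(1+8/n)d$. By induction, the total displacement of $\mathsf{Fill}(d)$ is a constant in $[-d^+,0]$ plus a combination of the $y_t$ whose coefficients have absolute sum at most $3d/n^2$. In step 3, therefore, $|\alpha_t|\le1$ and $\sum_s|\beta_{ts}|\le11/n^3$, and all commands satisfy Eq.~(\ref{command}). The procedure lasts at most $d^{3/2}$ cycles, since
\[
n\bigl[(3d/n)^{3/2}+d+2\bigr]+(6d/n)^{3/2}\le d^{3/2}\qquad\text{for } d>n^9 .
\]

For the moment let the buffer be bottomless, so that $\omega_t=0$. The loss over a stretch is then the largest amount by which the sum of the initial depth, the displacement so far and the accumulated noise falls below zero. We claim that a calm run of $\mathsf{Fill}(d)$, started at any depth $z\ge0$, has three properties:
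\begin{enumerate}
\item[(i)] the displacement plus the accumulated noise never falls below $-d^+$;
\item[(ii)] if $z\le d$, the final depth is $0$;
\item[(iii)] the depth never exceeds $z+2d$.
\end{enumerate}
They are immediate for $d\le n^9$, and we proceed by induction. For $d>n^9$ the accumulated noise, which is at most $Rd^{3/4}$, the push $n^3$, and the error $O(aR/n^2)$ caused by noise in $y^{(j)}$ are all $o(a/n)$, uniformly in $d$ and $j$.

Let $z^{(j)}$ be the depth at the start of round $j$, and let $L_j$ be the loss in that round. By (i) for step 1, and because $y^{(j)}\ge-R$, the displacement plus noise within the round stays above $-a_j^+-o(a/n)\ge-a_j-25a/n$. Hence
\begin{equation}\label{Lj}
L_j\le\max\{0,\ a_j+25a/n-z^{(j)}\}.
\end{equation}
Each completed round contributes at least $-a-o(a/n)$ to the displacement plus noise, and the final call never contributes less than $-7a$. This proves (i).

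Call the round \emph{active} if $z^{(j)}<a_j+25a/n$, and a \emph{hit} if $z^{(j)}\le a_j$. The loss in step 2 is at most $n^3+R$. In a hit it is at least $n^3-R$, by (ii). In an inactive round there is no loss at all. Thus $y^{(j)}/n^3=s_j+O(R/n^3)$ with $0\le s_j\le1$, where $s_j=1$ in a hit and $s_j=0$ in an inactive round. The depth that would remain after all the outstanding steps, $\zeta_j=z^{(j)}-(n-j+1)a$, obeys
\begin{equation}\label{zeta}
\zeta_{j+1}=\zeta_j+L_j+(n-j+2)\,a\,s_j+o(a/n),\qquad \zeta_1=z-d .
\end{equation}
An inactive round changes $\zeta_j$ by $o(a/n)$. After an active round, Eqs.~(\ref{Lj}) and (\ref{zeta}) give $\zeta_{j+1}\le z^{(j)}+L_j+a+o(a/n)\le5a$. Therefore $\zeta_j\le\max\{z-d,5a\}+o(a)$ for all $j$.

If $z\le d$, the depth $\zeta_{n+1}$ after the last round is thus at most $6a$, and the final call establishes (ii). In all cases $z^{(j)}\le z+d+6a$ for $j\le n+1$. By (iii) for the smaller calls, the constant speed in step 3 and $L_j\le4a$, the depth never exceeds $\max_jz^{(j)}$ by more than $O(a)$. This proves (iii).

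Now we estimate the loss. Only active rounds contribute, and there are few of them. By Eq.~(\ref{zeta}), after a hit every later $\zeta_j$ is at least $a-o(a)$. Then $z^{(j)}>3a$ for $j\le n-2$, so there are at most three hits for as long as the run remains calm. A round is active without being a hit only if $a_j$ falls in an interval of length $25a/n$ determined by the past. The expected number of such rounds is at most $25$.

Step 3 is cheap. In every round either $z^{(j)}>2a$ or $s_j=1$, so the depth at which step 3 aims is at least $a/2$. After $k$ of its cycles, the initial depth plus displacement plus noise is at least $k/(4n)-R\sqrt k\ge-nR^2$. The step therefore loses at most $nR^2$.

Let $\mathcal L(d)$ be the supremum, over scales up to $d$, initial depths and pasts, of the expected loss of the procedure on the event that it is calm. Conditioning at the start of each smaller call, we obtain
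\[
\mathcal L(n^9)\le2n^9,\qquad \mathcal L(d)\le\max\bigl\{2n^9,\ 29\,\mathcal L(6d/n)+60\,n^3\bigr\}\quad(d>n^9),
\]
where $29$ counts the at most $28$ expected active rounds and the final call. Starting from $d=C/4$, the recursion has $O(\ln C/\ln n)=O(\sqrt{\ln r})$ levels. Hence
\begin{equation}\label{cost}
\mathcal L(C/4)=e^{O(\sqrt{\ln r})}.
\end{equation}

The protocol runs in \emph{periods} of $T_1=\lfloor(C/16R)^2\rfloor$ cycles. In each period the sources run $\mathsf{Fill}(C/4)$, make a displacement $C/8$ at constant speed over $\lceil C\rceil$ cycles, and use $u=0$ for the remaining time. Suppose that a calm period starts at depth at most $C/4$. By (ii) and (iii), the first stage ends at depth $0$ and never goes deeper than $3C/4$. The descent loses at most $\max_k(R\sqrt k-k/9)\le3R^2$. The noise accumulated since the start of the descent is at most $C/16$, so nothing more is lost, and the period ends at depth at most $3C/16+3R^2\le C/4$. The bottom is never reached, which justifies ignoring it.

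To recover from rare failures, we group the periods into \emph{epochs}. An epoch begins with $\lceil2C\rceil$ cycles of $u=-1$ and continues with $\lceil C\rceil$ periods. If it is calm, its opening stage adds $O(CR)$ to $\sum(\ell_t+\omega_t)$ and ends at depth at most $R^2$, wherever it started. Since always $\ell_t+\omega_t\le\sqrt r+|\xi_t|$, epochs that are not calm make a negligible contribution. By Eq.~(\ref{cost}), whatever the past, the mean of $\ell_t+\omega_t$ per cycle of an epoch is at most
\[
\bigl[\mathcal L(C/4)+O(R^2)\bigr]/T_1=e^{O(\sqrt{\ln r})}/C^2 .
\]
By the strong law for martingale differences, the same bound holds almost surely for the upper limit of the time average. It therefore holds almost surely for some fixed sequence of thresholds, which we build into the protocol. The estimate $\ell_t+\omega_t\le\sqrt r+|\xi_t|$ gives uniform integrability, so the bound passes to the means. Division by $\sqrt r$ yields Eq.~(\ref{clock}).

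For the last assertion of Theorem 3, consider any stretch of $T_2=\lceil64C^2\rceil$ cycles, and suppose that $\sum\av{\omega_t}\le C/4$ over it. Until the first overflow in the stretch, the windows coincide with those produced by background losses alone, and the latter are independent of the new $\xi_t$. If there is no overflow and $\sum\omega_t\le C$, Eq.~(\ref{queue}) confines $\sum\xi_t$ to an interval of length $4C$ that is independent of these $\xi_t$. This has probability at most $4C/\sqrt{2\pi T_2}<\frac15$. An overflow therefore occurs with probability at least $1-\frac15-\frac14>\frac12$.

An overflow in cycle $t$ means that $\xi_t$ exceeds a level fixed by the past. Overflows with level above $\xi_*=\sqrt{2\ln(4T_2)}$ have total probability at most $\frac14$. Over any lower level, the mean excess of a Gaussian variable is at least a constant times $1/\xi_*$. Thus every such stretch has $\sum\av{\ell_t+\omega_t}$ at least a constant times $1/\sqrt{\ln r}$, which completes the proof.

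We can now compare the regimes. Fix $0<p\le\frac12$, $W\ge3$ and $\frac12<b\le1$, and let $c=r^b$. Theorems 1--3 show that, as $r\to\infty$, the least possible waste is
\begin{equation}\label{summary}
\inf(\bar\Phi+\bar U)=
\begin{cases}
\Theta(r^{-b}), & \text{if the memory is at most } c/\ln^2r,\\[2pt]
r^{\frac12-2b+o(1)}, & \text{if the memory is unrestricted.}
\end{cases}
\end{equation}
For rule-of-thumb buffers this is $r^{-1}$ against $r^{-3/2+o(1)}$. The clocked protocol recalls losses for only $C^{3/2}\le c^{3/4}$ cycles, well within the limit on the first line. The one thing that it never forgets is the time.

The background is essential to the first line. For $p=0$, Theorem 2 with $\kappa=\ln r$ and $w=\lfloor C/\ln^2r\rfloor$ reaches the second line with memory $1$. If $b\le\frac34$, Theorem 1 shows that any fixed $p>0$ pushes all protocols with that memory and window bound back to waste of order at least $1/c$.

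Idealized TCP with a maximal window has finite memory whenever $p>0$, so the first line bounds its performance at a large enough hub. The same is true of its refinements that count the losses in each cycle and keep a bounded memory. Moreover, for fixed $p>0$, fixed $W\ge2/\sqrt p$, memory at most $c/\ln^2r$ and $b<1$, the least overflow compatible with $\bar U<\epsilon_0/c$ is of order $\sqrt p/c$ for large $r$, with absolute constants. The one-bit rule of Theorem 2 already attains this order. In this setting, the information about multiple losses that Ref.~\cite{SYCL} proposed to collect is worth at most a constant factor.

These statements are asymptotic, and we have not optimized the constants. The factor $e^{O(\sqrt{\ln r})}$ is too large for the clocked protocol to be a practical proposal, and both constructions are tuned to known values of $r$, $c$ and $p$. The lower bound concerns one hub whose losses are spread independently over the packets. It does not cover delay measurements, marks that identify the congested link, or a router that concentrates its drops on a few flows. We also do not know how long a finite memory must be before the sources can build a clock from the losses themselves.

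The argument uses little that is specific to the Internet. It needs a shared store of finite size, many agents that control its input, and a warning signal that each agent receives only rarely and against a background of false alarms. Inventories and power grids with distributed demand response have some of these features. Whether the same limit applies to them, and whether a common schedule would lift it, depends on what else their agents can observe.

\begin{thebibliography}{99}

\bibitem{Jacobson} V. Jacobson, in \emph{Proc. ACM SIGCOMM} (1988), p.~314.

\bibitem{Lakshman} T. V. Lakshman and U. Madhow, IEEE/ACM Trans. Netw. \textbf{5}, 336 (1997).

\bibitem{SYCL} A. S. Stepanenko, I. V. Yurkevich, C. C. Constantinou, and I. V. Lerner, \emph{Fluctuation-induced traffic congestion in heterogeneous networks}, arXiv preprint (October 2011).

\bibitem{Goh} K.-I. Goh, B. Kahng, and D. Kim, Phys. Rev. Lett. \textbf{87}, 278701 (2001).

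\bibitem{Mathis} M. Mathis, J. Semke, J. Mahdavi, and T. Ott, ACM Comput. Commun. Rev. \textbf{27}(3), 67 (1997).

\bibitem{Biaz} S. Biaz and N. H. Vaidya, \emph{Distinguishing congestion losses from wireless transmission losses: a negative result}, in \emph{Proc. ICCCN} (1998).

\bibitem{Arun} V. Arun, M. Alizadeh, and H. Balakrishnan, \emph{Starvation in end-to-end congestion control}, in \emph{Proc. ACM SIGCOMM} (2022).

\bibitem{Agarwal} A. Agarwal, V. Arun, and S. Seshan, arXiv:2504.18786.

\bibitem{Goyal} P. Goyal, M. Alizadeh, and T. E. Anderson, arXiv:2202.04321.

\bibitem{HCR} J. M. Hammersley, J. R. Stat. Soc. B \textbf{12}, 192 (1950); D. G. Chapman and H. Robbins, Ann. Math. Stat. \textbf{22}, 581 (1951).

\bibitem{Dechant} A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA \textbf{117}, 6430 (2020); arXiv:1804.08250.

\bibitem{Lestas} I. Lestas, G. Vinnicombe, and J. Paulsson, Nature \textbf{467}, 174 (2010).

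\bibitem{Witsenhausen} H. S. Witsenhausen, SIAM J. Control \textbf{6}, 131 (1968).

\bibitem{BBR} N. Cardwell, Y. Cheng, C. S. Gunn, S. Hassas Yeganeh, and V. Jacobson, ACM Queue \textbf{14}(5), 20 (2016).

\bibitem{Bender} M. A. Bender, M. Farach-Colton, A. Krapivin, P. Kundu, J. Kuszmaul, M. Kuszmaul, W. Kuszmaul, and J. Liang, arXiv:2611.09747.

\bibitem{Appenzeller} G. Appenzeller, I. Keslassy, and N. McKeown, in \emph{Proc. ACM SIGCOMM} (2004), p.~281.

\bibitem{HallHeyde} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application} (Academic Press, New York, 1980), Corollary 3.1 and the remarks following it.

\bibitem{RED} S. Floyd and V. Jacobson, IEEE/ACM Trans. Netw. \textbf{1}, 397 (1993).

\bibitem{Kingman} J. F. C. Kingman, Proc. Camb. Phil. Soc. \textbf{60}, 359 (1964).

\end{thebibliography}

\end{document}
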